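# Optimal Solutions in Logic-Based Entity Resolution: A Short Proof of coNP-Completeness via Graph Colouring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that, for each of the seven optimality criteria of Xiang et al. (2025), recognizing optimal solutions in the entity resolution framework LACE⁺ is coNP-complete in data complexity (with similarity predicates decidable in polynomial time). The lower bound uses two binary relations, one soft rule and two denial constraints. The rule proposes every possible merge, so all seven criteria reward any additional merging, and the nontrivial solutions are exactly the partitions of an input graph into at most three independent sets. The same rule also yields the lower bounds in the known classification for constraints without inequalities, which we reprove in full.

## 1 Introduction

Entity resolution (ER) asks which constants of a database denote the same thing. In the logical framework LACE (Bienvenu, Cima, and Gutiérrez-Basulto 2022) and its extension LACE⁺ (Bienvenu et al. 2023), rules propose merges and denial constraints limit how they may be combined. One database can therefore have many solutions.

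Xiang et al. (2025) consider seven criteria for choosing among these solutions. Their main theorem states that, under each criterion, recognizing an optimal solution is coNP-complete in data complexity. Their reduction encodes 3SAT with twelve relations and ten denial constraints. It must also compare solutions under criteria that depend on which merges the rules currently propose. This is delicate, because performing one merge can cause others to be proposed.

In this paper, we avoid both the encoding and the comparison by using a rule that proposes *all* merges from the start. The set of proposals then never changes, and every partition of the objects is a candidate solution. A colouring of a graph is already a partition, so no truth values or clause relations are needed. Our contributions are (1) a self-contained proof of the main theorem along these lines (Theorem 1), and (2) a proof, using the same rule, of the companion theorem on constraints without inequalities (Theorem 2). Both statements are due to Xiang et al. The only results we import are the hardness of three textbook problems.

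**Related Work** For inclusion-maximal sets of merges, the complexity of recognition was determined by Bienvenu, Cima, and Gutiérrez-Basulto (2022) and Bienvenu et al. (2023); see Bienvenu et al. (2025) for a survey of the area. The closest work is that of Xiang et al. (2025), and we know of no other proof addressing all seven criteria. From it we keep the idea of testing the identity relation for optimality, with a constraint or hard rule that stays dormant until a first merge occurs. Our upper bounds follow the monotonicity and saturation arguments of these papers. Viewing colourings as quotients is standard (Hell and Nešetřil 2004), and the independent-set construction used for Theorem 2 comes from cardinality repair checking (Lopatenko and Bertossi 2016, Corollary 1). What we add is the rule that makes the criteria agree, and the reductions built on it. This also closes a gap in the earlier reduction for the four minimization criteria (Appendix B).

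## 2 Preliminaries

**Databases** Constants are *objects*, *values* or *tuple identifiers* (tids). A schema declares each position $1,\dots,k$ of a $k$-ary relation to be an object position or a value position. A *database* $D$ is a finite set of correctly typed facts $R(t,c_1,\dots,c_k)$ with pairwise distinct tids $t$. Its set of objects is $\mathsf{Obj}(D)$. Its set of *cells* $\mathsf{Cells}(D)$ consists of the pairs $\langle t,i\rangle$ where $i$ is a value position of the fact with tid $t$.

**Queries** A *conjunctive query* (CQ) is a conjunction of relational atoms and similarity atoms $u\approx u'$, with some variables existentially quantified. Similarity predicates are fixed and decidable in polynomial time.

**Constraints** A *denial constraint* (DC) has the form $\neg\exists\vec x.\,\varphi$, where $\varphi$ is a conjunction of relational atoms and inequalities $z\neq z'$. In both CQs and DCs, every variable occurs in a relational atom.

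## 3 LACE⁺ Entity Resolution Framework

We recall the definitions of Bienvenu et al. (2023) and Xiang et al. (2025), in notation that treats objects and cells together.

### 3.1 ER Specifications

A *specification* $\Sigma$ consists of a finite set $\Delta$ of DCs and finitely many rules of the forms

$$q(x,y)\to\mathsf{EqO}(x,y),\qquad q(x_t,y_t)\to\mathsf{EqV}(\langle x_t,i\rangle,\langle y_t,j\rangle).$$

Here $q$ is a CQ, and $x,y$ occur only in object positions. The variables $x_t,y_t$ are the tids of atoms in which $i$ and $j$, respectively, are value positions. Each rule is *hard* (written $\Rightarrow$) or *soft* (written $\dashrightarrow$).

### 3.2 ER Solutions

A *state* is a union $S=E\cup V$ of equivalence relations $E$ on $\mathsf{Obj}(D)$ and $V$ on $\mathsf{Cells}(D)$. We write $\mathsf{id}$ for the identity state, and $S+p$ for the least state containing $S$ and the pair $p$.

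The *extended database* $D_S$ replaces each tid by its singleton and each object by its class. It replaces the value in each cell by the set of values found in that cell's class. A Boolean query holds in $D_S$ if each relational atom can be assigned a fact of $D_S$ with the same relation symbol so that:

- each constant in the atom belongs to the set at its position;
- for each variable $z$, the intersection $h(z)$ of the sets at its occurrences is nonempty;
- $h(z)\cap h(z')=\emptyset$ for each inequality $z\ne z'$;
- for each atom $u\approx u'$, some member of $h(u)$ is similar to some member of $h(u')$, where $h(a)=\{a\}$ for a constant $a$.

A tuple of constants is an *answer* to a query if substituting it for the free variables gives a query that holds. A DC is *satisfied* if the query it negates does not hold.

A pair $p$ of objects or cells is *active* in $S$ for a rule $r$ if some answer to the body of $r$ over $D_S$ instantiates its head to $p$. Let $\mathsf{act}(S)$ be the set of all such $(p,r)$, and put

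$$\begin{aligned}
\mathsf{supp}(S)&=\{(p,r)\in\mathsf{act}(S)\mid p\in S\},\\
\mathsf{viol}(S)&=\{(p,r)\in\mathsf{act}(S)\mid p\notin S\},\\
\mathsf{abs}(S)&=\{p\mid (p,r)\in\mathsf{viol}(S)\text{ for some }r\}.
\end{aligned}$$

**Definition 1.** A *candidate solution* is a state reachable from $\mathsf{id}$ by steps $T\mapsto T+p$ with $p\in\mathsf{abs}(T)$. A *solution* is a candidate solution $S$ such that no hard rule occurs in $\mathsf{viol}(S)$ and $D_S$ satisfies $\Delta$.

Thus a pair must be active *before* it is merged, as in the derivations used by the cited papers. Appendix B comments on this point.

### 3.3 Optimality Criteria for ER Solutions

Each criterion associates a set with a solution and compares these sets.

| Goal | By inclusion | By cardinality |
|---|---|---|
| maximize $S$ | maxES | maxEC |
| maximize $\mathsf{supp}(S)$ | | maxSC |
| minimize $\mathsf{abs}(S)$ | minAS | minAC |
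| minimize $\mathsf{viol}(S)$ | minVS | minVC |

Xiang et al. show that the remaining combination selects the same solutions as maxES. A solution is *optimal* if no solution is strictly better.

The *recognition problem* for a fixed specification and criterion takes $D$ and $S$ as input and asks whether $S$ is an optimal solution. Completeness *in data complexity* means membership for every fixed specification and hardness for some fixed specification.

## 4 Recognizing Optimal Solutions

We begin with two facts about arbitrary specifications, which serve the upper bounds.

**Lemma 1.** *Fix a specification, and let $S,T$ be states.*

1. *Computing $\mathsf{act}(S)$ and checking $\Delta$ in $D_S$ take polynomial time.*
2. *If $S\subseteq T$, then $\mathsf{act}(S)\subseteq\mathsf{act}(T)$, and every inequality-free DC violated in $D_S$ is violated in $D_T$.*

*Proof.* There are polynomially many pairs. For a query with $m$ relational atoms, there are at most $|D|^m$ assignments of facts, each checkable in polynomial time. This gives (1). Passing from $D_S$ to $D_T$ only enlarges the sets in each fact, which preserves every condition on an assignment except the one for inequalities. This gives (2). ∎

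**Lemma 2.** *If $S$ is a candidate solution and $T$ is a state with $S\not\subseteq T$, then $S\cap\mathsf{abs}(T)\ne\emptyset$.*

*Proof.* In a derivation of $S$, take the first step $S'\mapsto S'+p$ whose result is not contained in $T$. Then $S'\subseteq T$ and $p\in S\setminus T$. The pair $p$ is active in $S'$, hence in $T$ by Lemma 1. ∎

The lower bounds use schemas with object positions only, and we omit tids. A state is then an equivalence relation $E$ on $W=\mathsf{Obj}(D)$. Since classes are equal or disjoint, evaluating our DCs in $D_E$ is ordinary evaluation in the quotient of $D$ by $E$.

Call $D$ *complete* if $|W|\ge2$ and its facts for the binary relation $K$ are exactly the $K(u,v)$ with $u,v\in W$ and $u\ne v$. Consider the rule

$$\sigma=\exists x',y'.\;K(x,x')\wedge K(y,y')\dashrightarrow\mathsf{EqO}(x,y).$$

**Lemma 3.** *Let $D$ be complete and let $\sigma$ be the only rule. Then every equivalence relation on $W$ is a candidate solution. A solution $E'$ is strictly better than a solution $E$ under any inclusion criterion iff $E\subsetneq E'$, and under any cardinality criterion iff $|E|<|E'|$.*

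*Proof.* Every object is the first argument of a $K$-fact, so every pair in $W^2$ is active in every state. Hence any pairs can be merged, and

$$\mathsf{supp}(E)=E\times\{\sigma\},\qquad \mathsf{abs}(E)=W^2\setminus E,\qquad \mathsf{viol}(E)=(W^2\setminus E)\times\{\sigma\}.\qquad ∎$$

**Theorem 1.** *Under each of the seven criteria, the recognition problem is coNP-complete in data complexity. Hardness holds for a single specification with two binary relations, one soft rule and two DCs.*

*Proof.* **Upper bound.** To test whether a state $S$ is a candidate solution, start from $T=\mathsf{id}$ and replace $T$ by $T+p$ as long as there is some $p\in S\cap\mathsf{abs}(T)$. Each step reduces the number of classes, and $T$ remains a candidate solution contained in $S$. By Lemma 2, the process ends with $T=S$ exactly when $S$ is a candidate solution.

With Lemma 1, we can therefore recognize solutions, and compare them under any criterion, in polynomial time. To certify that an input is not an optimal solution, either verify that it is not a solution, or guess a strictly better one.

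**Lower bound.** We reduce from the complement of 3-colourability. Deciding whether the vertices of a simple graph can be partitioned into at most three independent sets is NP-complete (Garey, Johnson, and Stockmeyer 1976). By adding isolated vertices, we may assume that the graph $G$ has at least four vertices.

Let $D_G$ be the complete database whose objects are the vertices of $G$ and whose other facts are $R(u,v)$ for all adjacent $u,v$. The specification consists of $\sigma$ and

$$\begin{aligned}
\delta_1&=\neg\exists x.\;R(x,x),\\
\delta_2&=\neg\exists z,x_1,\dots,x_4.\;K(z,z)\wedge K(x_1,x_2)\wedge K(x_3,x_4)\wedge\textstyle\bigwedge_{i<j}x_i\ne x_j.
\end{aligned}$$

The constraint $\delta_1$ holds iff every class of $E$ is independent in $G$. In $\delta_2$, the atom $K(z,z)$ can be matched iff $E\ne\mathsf{id}$, and the other atoms can be matched iff $E$ has at least four classes.

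So the solutions are $\mathsf{id}$ and the partitions of $G$ into at most three independent sets. Each such partition strictly contains $\mathsf{id}$, as $G$ has at least four vertices. By Lemma 3, it is strictly better than $\mathsf{id}$ under all seven criteria. Hence $\mathsf{id}$ is optimal iff $G$ is not 3-colourable. ∎

In the *restricted setting*, DCs contain no inequalities. The rule $\sigma$ handles this case as well.

**Theorem 2.** *In the restricted setting, the recognition problem is PTIME-complete in data complexity for maxES, minAS and minVS. It is coNP-complete in data complexity for maxEC, maxSC, minAC and minVC.*

*Proof sketch.* For the inclusion criteria, a better solution must extend the given one, and it suffices to try one new merge followed by the merges it forces. PTIME-hardness comes from a hard rule that computes a Horn closure after the first merge. For the cardinality criteria, we keep $D_G$ and $\sigma$ and use one DC requiring the merged vertices to form an independent set. Appendix A gives the full proof. ∎

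## 5 Conclusions

We have reproved the complexity classification for recognizing optimal LACE⁺ solutions. With a rule that proposes every merge, the seven criteria reduce to comparing equivalence relations by inclusion or by size. The main lower bound then amounts to describing graph colourings with two constraints.

## A Proof of Theorem 2

**Upper bound, PTIME cases.** First check that $S$ is a solution, as in Theorem 1, and reject otherwise. Call $(p,r)$ *tolerated* if $r$ is soft and, in addition,

- for minAS, $p\in\mathsf{abs}(S)$;
- for minVS, $(p,r)\in\mathsf{viol}(S)$.

For maxES there is no further condition.

For each $p\in\mathsf{abs}(S)$, start from $T=S+p$. While some $(p',r)\in\mathsf{viol}(T)$ is not tolerated, replace $T$ by $T+p'$. Call the result $T_p$. This takes polynomial time. We claim that $S$ is not optimal iff $D_{T_p}$ satisfies $\Delta$ for some $p$.

*If part.* The state $T_p$ is a candidate solution whose violations are all tolerated. It therefore violates no hard rule, and is a solution. For maxES it is strictly better because $S\subsetneq T_p$. For minAS we have $\mathsf{abs}(T_p)\subseteq\mathsf{abs}(S)$, and for minVS we have $\mathsf{viol}(T_p)\subseteq\mathsf{viol}(S)$. These inclusions are strict because $p\in\mathsf{abs}(S)$ and $p\in T_p$.

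*Only-if part.* Let $U$ be a strictly better solution. All its violations are tolerated. Moreover $S\subseteq U$. For maxES this holds by definition. For the other two criteria, $\mathsf{abs}(U)\subseteq\mathsf{abs}(S)$, so $\mathsf{abs}(U)$ is disjoint from $S$ and Lemma 2 applies.

Since $U\ne S$, we have $U\not\subseteq S$, and Lemma 2 gives some $p\in U\cap\mathsf{abs}(S)$. The computation of $T_p$ starts inside $U$ and stays there. Indeed, if $T\subseteq U$ and $(p',r)\in\mathsf{viol}(T)$ is not tolerated, then $(p',r)\in\mathsf{act}(U)\setminus\mathsf{viol}(U)$ by Lemma 1, so $p'\in U$. Thus $T_p\subseteq U$. As $D_U$ satisfies the inequality-free set $\Delta$, so does $D_{T_p}$, again by Lemma 1.

**Lower bound, PTIME cases.** A *path system* consists of a finite set $X$, a set $A\subseteq X$ and a set of triples over $X$. Its *closure* is the least superset of $A$ that contains $c$ whenever it contains $a$ and $b$ for some triple $(a,b,c)$. Deciding whether a given $g\in X$ lies in the closure is PTIME-complete under logspace reductions (Cook 1974). By adding a fresh element, we may assume $A\ne\emptyset$.

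Take the complete database on $W=X\cup\{\top\}$, with $\top$ fresh, whose other facts are

- $R(\top,g)$;
- $H(\top,\top,\top,c)$ for each $c\in A$;
- $H(\top,a,b,c)$ for each triple $(a,b,c)$.

It can be built in logarithmic space. The specification consists of $\sigma$, $\delta_1$ and the hard rule

$$\rho=\exists z.\;K(z,z)\wedge H(x,x,x,y)\Rightarrow\mathsf{EqO}(x,y).$$

As in Lemma 3, $\sigma$ makes every equivalence relation a candidate solution. A solution does not violate $\rho$, so the formulas for $\mathsf{abs}$ and $\mathsf{viol}$ in that lemma hold for all solutions. The state $\mathsf{id}$ is a solution, and any other solution is therefore strictly better under maxES, minAS and minVS.

A state $E\ne\mathsf{id}$ is a solution iff the class of $\top$ contains $A$, is closed under the triples, and omits $g$. If $g$ is in the closure, no such state exists. Otherwise, merging $\top$ with the nonempty closure gives one. Hence $\mathsf{id}$ is optimal iff $g$ is in the closure.

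**Upper bound, coNP cases.** This is part of Theorem 1.

**Lower bound, coNP cases.** Given a graph $G_0$ with $n_0$ vertices and an integer $1\le k\le n_0$, it is NP-complete to decide whether $G_0$ has an independent set of more than $k$ vertices (Karp 1972, by complementing Clique). Form $G$ by adding an independent set $I$ of $k$ new vertices, each adjacent to every vertex of $G_0$. Every independent set of $G$ lies within $I$ or within $G_0$. So $I$ is a maximum independent set of $G$ iff the answer for $G_0$ is no.

Use the database $D_G$, the rule $\sigma$ and the single DC

$$\delta_3=\neg\exists x,y.\;K(x,x)\wedge R(x,y)\wedge K(y,y).$$

A state $E$ is a solution iff the union $M$ of its non-singleton classes is independent in $G$. With $n=n_0+k$, we have

$$|E|\le n+|M|(|M|-1).$$

Conversely, merging a nonempty independent set $J$ into one class gives a solution $E_J$ with $|E_J|=n+|J|(|J|-1)$. The function $m\mapsto m(m-1)$ is nondecreasing on the nonnegative integers and strictly increasing for $m\ge1$. By Lemma 3, $E_I$ is therefore optimal under any of the four cardinality criteria iff $I$ is a maximum independent set. ∎

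## B Comparison with the Earlier Proof

**Minimization criteria.** The reduction for Theorem 1 in the arXiv version of Xiang et al. (2025) uses the rule $V(x)\wedge B(y)\dashrightarrow\mathsf{EqO}(x,y)$. Here $V$ holds of the $n$ propositional variables and $B$ holds of $0$ and $1$. The solutions other than $\mathsf{id}$ correspond to satisfying assignments, and the proof asserts that they improve on $\mathsf{id}$ under every criterion.

Under the query semantics of that paper's Definition 3, recalled in Section 3.2, this fails for the minimization criteria. Suppose $a\ge1$ variables are merged with $0$, and the remaining $b\ge1$ are merged with $1$. Both classes then satisfy both $V$ and $B$, so all pairs become active and

$$|\mathsf{abs}(E)|=2(a+1)(b+1)>2n=|\mathsf{abs}(\mathsf{id})|.$$

For the satisfiable formula $(x_1\vee x_2\vee x_3)\wedge(\neg x_1\vee\neg x_2\vee\neg x_3)$, every satisfying assignment is of this kind. So $\mathsf{id}$ remains optimal under minAS, minAC, minVS and minVC.

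The problem disappears if one counts as active only the pairs of constants originally written in the matched facts. Our reductions work under either convention, since $\sigma$ makes every pair active in the original database.

**The derivation step.** As printed, the recursive definition of candidate solutions in the cited LACE⁺ papers tests a pair for activity in the state obtained *after* merging it. Their explanations and derivations test it before, which is the reading adopted in Definition 1 and assumed in Theorem 2.

Theorem 1 holds under both readings. Its lower bound is unaffected, because all pairs are always active. For its upper bound under the printed reading, replace "$p\in\mathsf{abs}(T)$" by "$p\notin T$ and $p$ is active in $T+p$" in Lemma 2 and in the candidate test. The proof of Lemma 2 then applies Lemma 1 to $S'+p\subseteq T+p$.
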